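# Euclidean Embedding with $(1+\varepsilon)k$ Outliers and Constant Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning methods need a Euclidean representation of metric data, and outliers can destroy every good representation. Suppose that a metric space embeds into Euclidean space with distortion $c$ after $k$ unknown points are removed. The best previously published algorithm that keeps the distortion bounded discards $O(k\log^2k)$ points. We give a deterministic polynomial-time algorithm that discards at most $(1+\varepsilon)k$ points. Its distortion depends only on $c$ and $\varepsilon$, and is polynomial in $1/\varepsilon$ for fixed $c$. It discards at most $\varepsilon k$ of the inliers, simultaneously for every valid choice of the inliers, even when the outliers are a large majority.

The algorithm uses a linear program (LP) that describes the distance from each point to its nearest inlier. Quantiles of these distances divide the scales of the metric into a bounded number of bands. Either every band embeds well and the embeddings can be combined, or some band yields a cutting plane. The cutting planes determine which points to discard.

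## 1 Introduction

Multidimensional scaling, kernel methods and many clustering algorithms work with points in Euclidean space. For data given by pairwise distances, the representation of least distortion can be computed by semidefinite programming [14]. Distortion is sensitive to contamination, however. Adding $k$ points that form an expander to a Euclidean dataset raises it from $1$ to $\Omega(\log k)$.

Sidiropoulos, Wang and Wang [19] introduced embeddings with outliers, and treated isometric embeddings and additive error. Bentert et al. [3] studied the isometric problem in a prescribed dimension. Chubarian and Sidiropoulos [8] considered multiplicative distortion for embedding graphs into the line. For general metrics and unrestricted dimension, the closest work is by Chawla and Sheridan [7]. If removing $k$ points permits distortion $c$, their algorithm removes $O(\gamma^{-1}k\log^2k)$ points and achieves distortion $(1+\gamma)c$, for any $\gamma\in(0,1]$. They also show that approximating $k$ within a factor below $2$ is Unique-Games-hard when the output must be isometric. Chawla, Filtser, Sheridan and Trachtenberg [6] obtain $O(k\log k)$ outliers for embeddings into random trees.

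These results leave open how many points an efficient algorithm must discard if the distortion is to be independent of $k$ and of the size of the dataset. The factor matters. If half of the points are outliers, even a $2$-approximation may discard the entire dataset. We show that every factor greater than $1$ is achievable.

Our contributions are the following.

1. We give a deterministic polynomial-time algorithm that discards at most $(1+\varepsilon)k$ points and embeds the rest with distortion $(2/\varepsilon)^{O(c^2\log 2c)}$. It does not need to know $k$, and it allows weights on the points.
2. The output nearly contains every subset of distortion at most $c$. For example, if the inliers are only one percent of the data, it can retain 99 percent of them, with distortion depending only on $c$.
3. We prove a fractional union theorem. If a random subset of distortion at most $c$ contains each point with probability at least $p$, where $p\le1/2$, then the whole space has distortion $p^{-O(c^2\log 2c)}$.

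For fixed $c$ and $\varepsilon$, the first result lowers the outlier factor at constant distortion from $O(\log^2k)$ to $1+\varepsilon$. The price is a much larger constant in the distortion than in [7].

The third result is related to the theorem of Makarychev and Makarychev [16] that a union of two Euclidean sets has bounded distortion. Chakarov, Mahabadi, Makarychev and Vakilian [4] proved the bound $O(t^{1.128}\log t)$ for a union of $t$ Euclidean sets. Their exponent is far smaller than ours. However, sampling a fractional cover of $n$ points gives $t=O(p^{-1}\log n)$, so the bound obtained in this way depends on $n$. Our algorithm must also work without being given any Euclidean subsets.

We use several known ideas. Replacing an outlier by its nearest inlier appears for embeddings in [7,16], and together with fractional outlier variables for clustering in [15]. Applying Kirszbraun's theorem through an auxiliary embedding comes from [16]. Our radii are analogues of the neighbourhood radius of [11], and grouping scales by mass recalls measured descent [13]. We generate constraints as in the round-or-cut method (see [5]). The outer loop is a local-ratio argument [1], similar to filtering in robust statistics [9].

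### 1.1 Outline of the Paper

Section 2 contains definitions and three standard facts. Section 3 describes the LP and its cutting planes, and Section 4 gives the algorithm. Section 5 proves the guarantees. Section 6 lists the remaining questions.

## 2 Preliminaries

Let $(X,d)$ be a metric space with $n$ points. All numerical inputs are rational. We scale $d$ so that distinct points are at distance at least $1$. All maps take values in Hilbert spaces, $\oplus$ denotes an orthogonal sum, and $(e_x)_{x\in X}$ is an orthonormal family. Algorithms represent embeddings by Gram matrices.

**Definition 1 (Distortion).** A *dissimilarity* $w$ on $Y$ assigns a positive number to each unordered pair of distinct points. A map $h$ embeds $w$ with distortion $D$ if
$$w(x,y)\le\|h(x)-h(y)\|\le D\,w(x,y)\qquad\text{for all }x\ne y .$$
A set $A\subseteq X$ is *$c$-Euclidean* if the restriction of $d$ to $A$ embeds with distortion $c$.

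**Definition 2 (Band).** A *band* on $Y\subseteq X$ is a pair of $1$-Lipschitz functions $a,b:Y\to[1,\infty)$ with $a\le b$. Write $a_{xy}=\max\{a(x),a(y)\}$ and $b_{xy}=\max\{b(x),b(y)\}$. The dissimilarity of the band is
$$d_{a,b}(x,y)=\min\bigl\{\max\{d(x,y),a_{xy}\},\ b_{xy}\bigr\}.$$

In particular, $d_{1,b}(x,y)=\min\{d(x,y),b_{xy}\}$ and $d_{a,b}(x,y)=\max\{a_{xy},d_{1,b}(x,y)\}$.

**Fact 1 (Kirszbraun [12]).** An $L$-Lipschitz map from a subset of a Hilbert space to a Hilbert space has an $L$-Lipschitz extension to the whole space.

For a dissimilarity $w$ and a map $\psi$, write $S_\psi(x,y)=\|\psi(x)-\psi(y)\|^2/w(x,y)^2$.

**Fact 2 (Semidefinite duality [14]).** Given a dissimilarity $w$ on at least two points, one can compute in deterministic polynomial time a rational number $D$, an embedding $h$ of $w$ with distortion $D$, and rational probability distributions $\sigma,\nu$ on pairs such that
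$$D^2\,\mathbb E_\sigma S_\psi\le 2\,\mathbb E_\nu S_\psi\qquad\text{for every map }\psi. \tag{1}$$

This is duality for the semidefinite program $\min\{t:1\le S_\psi\le t\}$, and it does not use the triangle inequality. Exact optimal solutions satisfy (1) without the factor $2$, which allows for finite precision. By (1), every embedding of $w$ has distortion at least $D/\sqrt2$.

**Fact 3 (Ellipsoid method [10, Chapter 6]).** Suppose that, for every rational $u\in\mathbb R^N$, an oracle returns a linear inequality of encoding length at most $B$ that $u$ violates. Then, in oracle time polynomial in $N$ and $B$, one can collect a set of returned inequalities with no common solution.

Fix $c\ge1$ and $\varepsilon\in(0,1]$. We assume $c\le n$, since the map $x\mapsto(d(x,y))_{y\in X}$ already embeds all of $X$ with distortion $\sqrt n$. Our parameters are
$$p=\frac{\varepsilon}{1+\varepsilon},\qquad L=200c,\qquad \delta=\frac1{16L^2},\qquad q_j=p(1+\delta)^j .$$
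Let $T$ be the least integer with $q_T>1$, and put $\Lambda=(260L)^T$. Then $1\le T\le1+32L^2\ln(1/p)$. Since $2\le1/p\le2/\varepsilon$,
$$\Lambda=p^{-O(c^2\log2c)}=(2/\varepsilon)^{O(c^2\log 2c)} .$$
We have not optimized the constants.

## 3 LP Formulation

Let $Y\subseteq X$, with $|Y|\ge2$, be the set of points not yet discarded. The LP uses the following quantities.

- For $x,y\in Y$, the variable $u_{xy}$ indicates that $y$ is the inlier nearest to $x$. Thus $u_{xx}$ indicates that $x$ is an inlier.
- For $t\ge0$, the sum $U(x,t)=\sum_{y:\,d(x,y)\le t}u_{xy}$ indicates that some inlier is within distance $t$ of $x$.

The constraints are
$$u_{xy}\ge0,\qquad \sum_{y'\in Y}u_{xy'}=1\qquad\text{for all }x,y\in Y, \tag{LP1}$$
$$U\bigl(x',t+d(x,x')\bigr)\ge U(x,t)\qquad\text{for all }x,x'\in Y,\ t\ge0, \tag{LP2}$$
$$u_{xx}\ge p\qquad\text{for all }x\in Y. \tag{LP3}$$

Constraint (LP1) assigns each point to one inlier. Constraint (LP2) says that an inlier near $x$ is also near the neighbours of $x$. It suffices to impose it for $t\in\{d(x,y):y\in Y\}$, so the LP has polynomial size. Constraint (LP3) asks every point to be an inlier to extent at least $p$.

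For a nonempty $A\subseteq Y$, let $\pi(x)$ be a point of $A$ nearest to $x$, and define $u^A_{xy}=\mathbf 1[y=\pi(x)]$. For this vector $U(x,t)=\mathbf 1[d(x,A)\le t]$, so $u^A$ satisfies (LP1) and (LP2). Also, $u^A_{xx}=\mathbf 1[x\in A]$.

Euclidean geometry enters through cutting planes. Fix a band $(a,b)$ and put $\bar d(x,y)=\max\{1,d(x,y)\}$. Call the assignment of $x$ to $y$

- *shallow* if $\bar d(x,y)\le a(x)$ and $\bar d(x,y)<b(x)$;
- *middle* if $a(x)<\bar d(x,y)<b(x)$;
- *deep* if $\bar d(x,y)\ge b(x)$.

Let $s_u(x)$ and $m_u(x)$ be the sums of $u_{xy}$ over the shallow and the middle assignments of $x$, respectively. Apply Fact 2 to $d_{a,b}$ to obtain $D,h,\sigma,\nu$. Write each pair as $(x,y)$ with $b(x)\ge b(y)$, breaking ties in a fixed way. The *cut of the band* is
$$\mathbb E_\sigma\bigl[s_u(x)-m_u(y)\bigr]\ \le\ 2L^2\,\mathbb E_\nu\!\left[\frac{s_u(x)+s_u(y)}{D^2}+m_u(x)+m_u(y)\right]. \tag{Cut}$$
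For a fixed band, this inequality is linear in $u$. Lemma 2 will show that $u^A$ satisfies it whenever $A$ is $c$-Euclidean.

## 4 Proposed Algorithm

While the current set has large distortion, Algorithm 1 finds a distribution that gives little mass to every $c$-Euclidean subset. It lowers the weights of the points in proportion to this distribution and discards the points whose weight reaches zero. Algorithm 2 is the separation oracle used to find the distribution.

**Algorithm 1: FilterEmbed**

*Input:* $(X,d)$, positive weights $\omega$, and parameters $c,\varepsilon$.
*Output:* A set $Y\subseteq X$ and an embedding of $Y$.

1. Set $Y\gets X$ and $\omega'\gets\omega$.
2. If $|Y|\le1$, return $Y$ with a trivial embedding. Otherwise apply Fact 2 to $(Y,d)$. If $D\le2\Lambda$, return $Y$ and $h$.
3. Use Fact 3, with Algorithm 2 as the oracle, to collect cuts that are jointly infeasible with (LP1)–(LP3).
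4. Let $P$ be the polytope defined by (LP1), (LP2) and these cuts. Compute a probability distribution $\mu$ on $Y$ that minimizes $\max_{u\in P}\sum_x\mu(x)u_{xx}$.
5. Set $\theta\gets\min\{\omega'(x)/\mu(x):\mu(x)>0\}$ and $\omega'\gets\omega'-\theta\mu$.
6. Remove from $Y$ every point with $\omega'(x)=0$, and go to Step 2.

**Algorithm 2: BandCut**

*Input:* $Y$ and a rational vector $u$.
*Output:* An inequality violated by $u$.

1. If $u$ violates one of (LP1)–(LP3), return that constraint.
2. Set $r_T\equiv\operatorname{diam}(Y)$. For $0\le j<T$ and $x\in Y$, set
$$r_j(x)=\min\{t\ge1:U(x,t)\ge q_j\}.$$
3. For $j=0,\dots,T-1$, apply Fact 2 to $d_{r_j,r_{j+1}}$. If $D>4L$, return the cut of the band $(r_j,r_{j+1})$.

The purpose of the quantiles is as follows. Within one band, a point with a shallow assignment can be moved to its nearest inlier, and a point with a deep assignment can be sent to the origin. Only middle assignments are expensive: placing those points multiplies the stretch by the distortion $D$ of the band itself. The quantiles make middle assignments so rare that this cost cannot account for a large value of $D$.

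## 5 Approximation Guarantees

**Theorem 1.** Algorithm 1 is deterministic and runs in time polynomial in the input length. It returns a set $Y$ and an embedding of $Y$ with distortion at most $2\Lambda=(2/\varepsilon)^{O(c^2\log2c)}$. For every $c$-Euclidean set $A\subseteq X$,
$$\omega(A\setminus Y)\le\varepsilon\,\omega(X\setminus A). \tag{2}$$
Consequently, with unit weights, if removing $k$ points makes $X$ $c$-Euclidean, then $|X\setminus Y|\le(1+\varepsilon)k$.

Lemmas 1 and 2 show that the cuts are valid, and Lemma 3 shows that a returned cut is violated. Lemmas 4 and 5 combine embeddings of consecutive bands. Lemma 6 then produces the distribution $\mu$.

We begin with a variable-scale version of the standard Gaussian truncation of Hilbert space (see [17]).

**Lemma 1.** For every Hilbert space $\mathcal H$ there is a map $\Theta$ on $\mathcal H\times(0,\infty)$ such that $t\le\|\Theta(v,t)\|\le6t$ and
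$$\min\bigl\{\|v-v'\|,\max\{t,t'\}\bigr\}\le\|\Theta(v,t)-\Theta(v',t')\|\le15\bigl(\|v-v'\|+|t-t'|\bigr).$$

*Proof.* The Gaussian kernel is positive definite [18]. Hence, for each $i\in\mathbb Z$, there are unit vectors $\Gamma_i(v)$ with $\langle\Gamma_i(v),\Gamma_i(v')\rangle=\exp(-\|v-v'\|^2/4^i)$. Define
$$\beta_i(t)=\max\bigl\{0,\min\{t-2^{i-1},\,2^{i+2}-t\}\bigr\},\qquad \Theta(v,t)=3\bigoplus_i\beta_i(t)\Gamma_i(v).$$
Each $\beta_i$ is $1$-Lipschitz and satisfies $\beta_i(t)\le\min\{t,2^{i+1}\}$. For each $t$, at most three of the values $\beta_i(t)$ are nonzero. If $2^i\le t<2^{i+1}$, then $\beta_i(t)\ge t/2$. The bounds on the norm follow.

Let $\tau=\|v-v'\|$. Then
$$\begin{aligned}\tfrac19\|\Theta(v,t)-\Theta(v',t')\|^2&=\sum_i\Bigl[(\beta_i(t)-\beta_i(t'))^2+2\beta_i(t)\beta_i(t')\bigl(1-e^{-\tau^2/4^i}\bigr)\Bigr]\\&\le6|t-t'|^2+24\tau^2,\end{aligned}$$
which gives the upper bound.

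For the lower bound, assume $t\ge t'$ and choose $i$ with $2^i\le t<2^{i+1}$. The $i$th component of $\Theta(v',t')$ lies on the line spanned by $\Gamma_i(v')$. The squared distance from $3\beta_i(t)\Gamma_i(v)$ to this line is
$$9\beta_i(t)^2\bigl(1-e^{-2\tau^2/4^i}\bigr)\ge\tfrac94t^2\bigl(1-e^{-2\tau^2/t^2}\bigr)\ge\tfrac94(1-e^{-2})\min\{\tau^2,t^2\}\ge\min\{\tau^2,t^2\}.\qquad\square$$

**Lemma 2.** If $A\subseteq Y$ is nonempty and $c$-Euclidean, then $u^A$ satisfies the cut of every band $(a,b)$.

*Proof.* Put $w=d_{a,b}$, and let $f$ embed $A$ with distortion $c$. Call a point $x$ shallow, middle or deep according to the type of its assignment to $\pi(x)$. For $u=u^A$, the numbers $s_u(x)$ and $m_u(x)$ are the indicators of the first two types. The function $\rho(x)=\max\{1,d(x,A)\}$ is $1$-Lipschitz. Shallow points have $\rho(x)\le a(x)$, and deep points have $\rho(x)\ge b(x)$.

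For shallow $x$, define
$$f'(x)=2f(\pi(x))\oplus4a(x)e_x,\qquad \psi(x)=\Theta\bigl(f'(x),b(x)\bigr).$$
For deep $x$, define $\psi(x)=0$. Consider distinct points $x,y$, and put $M=\max\{d(x,y),a_{xy}\}$, so that $w(x,y)=\min\{M,b_{xy}\}$.

*Both points are shallow.* Here $|d(\pi(x),\pi(y))-d(x,y)|\le2a_{xy}$. Therefore
$$M\le\max\{2d(x,y)-4a_{xy},\,4a_{xy}\}\le\|f'(x)-f'(y)\|\le6cM+4\sqrt2\,M\le12cM .$$
Lemma 1 and the bound $|b(x)-b(y)|\le M$ give
$$w(x,y)\le\|\psi(x)-\psi(y)\|\le\min\{15(12c+1)M,\,12b_{xy}\}\le L\,w(x,y).$$

*The point $x$ is shallow and $y$ is deep.* Here $b(y)\le\rho(y)\le a(x)+d(x,y)\le2M$, and so $b(x)\le3M$. Thus $w(x,y)\ge b_{xy}/3$, and
$$b(x)\le\|\psi(x)-\psi(y)\|\le6b(x)\le18\,w(x,y).$$
If moreover $b(x)\ge b(y)$, the left side is at least $w(x,y)$.

*Both points are deep.* Here $\psi(x)=\psi(y)$.

Let $h$ be the embedding of $w$ used to define the cut. On the points considered so far, we have $\|\psi(x)-\psi(y)\|\le Lw(x,y)\le L\|h(x)-h(y)\|$. Applying Fact 1 to $\psi\circ h^{-1}$ extends $\psi$ to the middle points so that every pair satisfies
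$$\|\psi(x)-\psi(y)\|\le L\|h(x)-h(y)\|\le LD\,w(x,y).$$

For every pair with $b(x)\ge b(y)$, these estimates imply
$$s_u(x)-m_u(y)\le S_\psi(x,y)\le L^2\bigl(s_u(x)+s_u(y)\bigr)+L^2D^2\bigl(m_u(x)+m_u(y)\bigr).$$
Indeed, the left side is positive only if $x$ is shallow and $y$ is not middle, and then $S_\psi(x,y)\ge1$. For the right side, $S_\psi$ is zero if both points are deep, at most $L^2$ if neither is middle, and always at most $L^2D^2$. Substituting these bounds into (1) gives (Cut). $\square$

**Lemma 3.** Suppose that $u$ satisfies (LP1)–(LP3). Then $r_0\equiv1$, and each $(r_j,r_{j+1})$ is a band. If Fact 2 returns $D>4L$ for this band, then $u$ violates its cut.

*Proof.* Constraint (LP3) gives $r_0\equiv1$. For $j<T$ we have $q_j\le1$, so the radii exist and $r_0\le\dots\le r_T$. Constraint (LP2) gives $r_j(x')\le r_j(x)+d(x,x')$. Hence the radii are $1$-Lipschitz.

Put $a=r_j$, $b=r_{j+1}$ and $q=q_j$. We claim that every $x$ satisfies
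$$s_u(x)+m_u(x)\le(1+\delta)q,\qquad m_u(x)\le\delta q,\qquad s_u(x)\ge q\ \text{ if }a(x)<b(x). \tag{3}$$
The first inequality is trivial if all assignments of $x$ are deep. Otherwise, let $t$ be the largest value of $\bar d(x,y)$ below $b(x)$. Then $1\le t<b(x)$, and $s_u(x)+m_u(x)=U(x,t)<q_{j+1}$. This uses the minimality of $r_{j+1}(x)$ if $j+1<T$, and $q_T>1$ otherwise.

If $a(x)<b(x)$, then $s_u(x)=U(x,a(x))\ge q$, and consequently $m_u(x)\le\delta q$. If $a(x)=b(x)$, then $m_u(x)=0$. This proves (3).

Call a pair $(x,y)$, ordered as in (Cut), *flat* if $a(x)=b(x)$. The map $\psi_0(x)=a(x)e_x$ has $S_{\psi_0}\le2$ on all pairs, because $d_{a,b}(x,y)\ge a_{xy}$. It has $S_{\psi_0}\ge1$ on flat pairs, because there $d_{a,b}(x,y)\le b(x)=a(x)$. By (1), flat pairs have $\sigma$-mass at most $4/D^2$.

By (3), the left side of (Cut) is therefore at least $q(1-4/D^2-\delta)>0.9q$. The right side is at most
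$$2L^2\left(\frac{2(1+\delta)q}{16L^2}+2\delta q\right)=\frac{2+\delta}{4}\,q<0.6q.\qquad\square$$

To combine two bands, we smooth the embedding of the coarser band using the embedding of the finer one. The latter controls distances only locally, so we need a smoothing rule that depends only on nearby points. The following rule is a variant of the convex-analytic constructions of Kirszbraun extensions (see [2]).

Let $g,h$ be maps on $Y$, and let $K>0$. For a probability distribution $\lambda$ on $Y$, write $g(\lambda)=\sum_v\lambda_vg(v)$ and $h(\lambda)=\sum_v\lambda_vh(v)$. Define
$$J_x(\lambda)=K^2\sum_v\lambda_v\|g(v)-g(x)\|^2+K^2\|g(\lambda)-g(x)\|^2+\|h(\lambda)\|^2-\sum_v\lambda_v\|h(v)\|^2 .$$
Call $\lambda$ *optimal for $(x,W)$* if it minimizes $J_x$ among the distributions supported in $W$.

**Lemma 4.** Let $\lambda$ be optimal for $(x,W)$.

(i) If $\lambda'$ is optimal for $(y,W)$, then $\|h(\lambda)-h(\lambda')\|\le K\|g(x)-g(y)\|$.

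(ii) If $x\in W$ and $h(W)$ has diameter at most $H$, then $\|g(v)-g(x)\|\le2H/K$ whenever $\lambda_v>0$.

*Proof.* (i) Put $z=g(x)-g(y)$, $z'=g(\lambda)-g(\lambda')$, and $Q=K^2\|z'\|^2+\|h(\lambda)-h(\lambda')\|^2$. The function $J_x$ is quadratic. In its expansion at $\lambda$ in the direction $\lambda'-\lambda$, the linear term is nonnegative and the quadratic term is $Q$. Thus $J_x(\lambda')-J_x(\lambda)\ge Q$. Likewise, $J_y(\lambda)-J_y(\lambda')\ge Q$.

On probability distributions, $J_x-J_y$ equals $-4K^2\langle z,g(\cdot)\rangle$ plus a constant. Adding the two inequalities gives $Q\le2K^2\langle z,z'\rangle$. Hence
$$\|h(\lambda)-h(\lambda')\|^2\le K^2\bigl(2\langle z,z'\rangle-\|z'\|^2\bigr)\le K^2\|z\|^2 .$$

(ii) Translate $g$ so that $g(x)=0$, and put $\bar g=g(\lambda)$ and $\bar h=h(\lambda)$. Then
$$\frac{\partial J_x}{\partial\lambda_v}=K^2\bigl(\|g(v)\|^2+2\langle\bar g,g(v)\rangle\bigr)-\|h(v)-\bar h\|^2+\|\bar h\|^2 .$$
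If $\lambda_v>0$, moving mass from $v$ to $x$ cannot decrease $J_x$. So this derivative is at most $\partial J_x/\partial\lambda_x\le\|\bar h\|^2$. Since $\|h(v)-\bar h\|\le H$, we obtain
$$\|g(v)\|^2+2\langle\bar g,g(v)\rangle\le H^2/K^2. \tag{4}$$
Averaging (4) with weights $\lambda_v$ gives $3\|\bar g\|^2\le H^2/K^2$. Adding $\|\bar g\|^2$ to both sides of (4) then gives $\|g(v)+\bar g\|^2\le4H^2/(3K^2)$. Hence $\|g(v)\|\le\sqrt3\,H/K$. $\square$

**Lemma 5.** Let $(a,b)$ be a band. If $d_{1,a}$ embeds with distortion $D_1$ and $d_{a,b}$ embeds with distortion $D_2$, then $d_{1,b}$ embeds with distortion $65D_1D_2$.

*Proof.* Let $g$ and $h$ be the respective embeddings. Define
$$W(x)=\{y\in Y:\|g(x)-g(y)\|<a(x)\}.$$
Since $\|g(x)-g(y)\|\ge\min\{d(x,y),a_{xy}\}$, we have
$$d(x,y)\le\|g(x)-g(y)\|\qquad\text{for }y\in W(x). \tag{5}$$
For such $y$, it follows that $d(x,y)<a(x)$ and $a(y)\le2a(x)$. Hence $\|h(y)-h(x)\|\le2D_2a(x)$, and $h(W(x))$ has diameter at most $4D_2a(x)$.

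Take $K=32D_2$. For each $x$, choose $\lambda^x$ optimal for $(x,W(x))$, and put $\Phi(x)=h(\lambda^x)$. By convexity and Lemma 4(ii),
$$\|\Phi(x)-h(x)\|\le2D_2a(x),\qquad \|g(v)-g(x)\|\le a(x)/4\ \text{ whenever }\lambda^x_v>0. \tag{6}$$

Fix $x\ne y$ with $a(x)\ge a(y)$, and put $R=d_{1,b}(x,y)$. Since $d_{1,a}\le d_{1,b}$, we have $\|g(x)-g(y)\|\le D_1R$. We bound $\|\Phi(x)-\Phi(y)\|$ from above in two cases.

*Case 1: $\|g(x)-g(y)\|\le a(x)/4$.* By (5), $a(y)\ge3a(x)/4$. By (6), for every $v$ in the support of $\lambda^x$ or $\lambda^y$, the point $g(v)$ is within distance $a(x)/2<a(y)$ of both $g(x)$ and $g(y)$. Both supports therefore lie in $W=W(x)\cap W(y)$. Thus $\lambda^x$ is optimal for $(x,W)$ and $\lambda^y$ is optimal for $(y,W)$. Lemma 4(i) gives
$$\|\Phi(x)-\Phi(y)\|\le32D_2\|g(x)-g(y)\|\le32D_1D_2R .$$

*Case 2: $\|g(x)-g(y)\|>a(x)/4$.* Then $a(x)<4D_1R$, so $d_{a,b}(x,y)=\max\{a(x),R\}\le4D_1R$. By (6),
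$$\|\Phi(x)-\Phi(y)\|\le D_2\,d_{a,b}(x,y)+4D_2a(x)\le20D_1D_2R .$$

Define $G=2\Phi\oplus8D_2g$. In both cases,
$$\|G(x)-G(y)\|\le\sqrt{64^2+8^2}\,D_1D_2R\le65D_1D_2R .$$

It remains to show that $\|G(x)-G(y)\|\ge R$. If $R\ge8D_2a(x)$, then (6) and $d_{a,b}(x,y)\ge R$ give
$$\|\Phi(x)-\Phi(y)\|\ge R-4D_2a(x)\ge R/2 .$$
Otherwise, since $R\le d(x,y)$,
$$8D_2\|g(x)-g(y)\|\ge8D_2\min\{d(x,y),a(x)\}\ge R.\qquad\square$$

**Lemma 6.** Suppose that $Y$ is not $\Lambda$-Euclidean. Then Steps 3 and 4 of Algorithm 1 take polynomial time and produce a distribution $\mu$ with $\mu(A)<p$ for every $c$-Euclidean set $A\subseteq Y$.

*Proof.* Let $u$ satisfy (LP1)–(LP3). Suppose that all $T$ bands in Algorithm 2 embed with distortion $4L$. Since $r_0\equiv1$, induction with Lemma 5 shows that $d_{1,r_j}$ embeds with distortion $(260L)^j$ for $1\le j\le T$. But $d_{1,r_T}=d$ on $Y$, contrary to the hypothesis. So some band has $D>4L$. By Lemma 3, Algorithm 2 returns a violated inequality for every input $u$.

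A cut depends only on $Y$, $c$ and its band. Each value of a radius is either $1$ or an input distance. Hence the encoding lengths of the returned inequalities are polynomial in the length of the original input, independently of $u$. Also, $T=O(n^2\log(2/\varepsilon))$, so the oracle runs in polynomial time. Fact 3 therefore implements Step 3 in polynomial time.

By Lemma 2, the polytope $P$ contains $u^A$ for every nonempty $c$-Euclidean $A\subseteq Y$. It is nonempty, since singletons are $c$-Euclidean. It is compact, and none of its points satisfies (LP3). By LP duality,
$$\min_\mu\ \max_{u\in P}\ \sum_x\mu(x)u_{xx}=\max_{u\in P}\ \min_x u_{xx}<p .$$
An optimal $\mu$ is obtained by solving the dual of the polynomial-size LP on the right. Substituting $u=u^A$ gives $\mu(A)<p$. The claim is trivial for $A=\emptyset$. $\square$

**Proof of Theorem 1.** If Step 2 does not return, then every embedding of $Y$ has distortion at least $D/\sqrt2>\Lambda$, so Lemma 6 applies. Each iteration removes a point, so there are at most $n$ iterations. The encoding length of each $\mu$ is polynomially bounded independently of $\omega'$. Each update adds only polynomially many bits to a common denominator of the residual weights, and these weights stay between $0$ and $\omega$. The running time is therefore polynomial. The distortion bound follows from the stopping rule.

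Fix a $c$-Euclidean set $A\subseteq X$. Let $\mu_i$ and $\theta_i$ be the values in iteration $i$, with $\mu_i$ extended by zero to $X$. The intersection of $A$ with the current set is $c$-Euclidean, so $\mu_i(A)<p$. Hence
$$\mu_i(A)\le\frac p{1-p}\,\mu_i(X\setminus A)=\varepsilon\,\mu_i(X\setminus A).$$
Every point satisfies $\sum_i\theta_i\mu_i(x)\le\omega(x)$, with equality for discarded points. Therefore
$$\omega(A\setminus Y)\le\sum_i\theta_i\mu_i(A)\le\varepsilon\sum_i\theta_i\mu_i(X\setminus A)\le\varepsilon\,\omega(X\setminus A).$$
This is (2). Finally,
$$\omega(X\setminus Y)\le\omega(X\setminus A)+\omega(A\setminus Y)\le(1+\varepsilon)\,\omega(X\setminus A).\qquad\square$$

### 5.1 Comments on Small Inlier Sets and Fractional Covers

Let $\alpha,\gamma\in(0,1)$, and run Algorithm 1 with unit weights and $\varepsilon=\alpha\gamma$. By (2), its output contains at least a $1-\gamma$ fraction of every $c$-Euclidean set of size at least $\alpha n$. The distortion is $(2/(\alpha\gamma))^{O(c^2\log2c)}$. The output may also retain outliers, and the distortion bound holds for them too.

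The fractional union theorem follows from Lemma 6.

**Corollary 1.** Let $0<p\le1/2$. Suppose that a random $c$-Euclidean subset $A$ of a finite metric space $X$ contains each point with probability at least $p$. Then $X$ embeds with distortion $p^{-O(c^2\log2c)}$.

*Proof.* Take $\varepsilon=p/(1-p)$. Rationality is needed only for the running time in Lemma 6. For real inputs, use exact solutions in Fact 2 and let $P$ include the cuts of all the finitely many bands that Algorithm 2 can produce. If $X$ were not $\Lambda$-Euclidean, the lemma would give a distribution $\mu$ with $\mu(A)<p$ for every outcome $A$. But $\mathbb E\,\mu(A)=\sum_x\mu(x)\Pr[x\in A]\ge p$. $\square$

### 5.2 Comment on the Dependence on $\varepsilon$

Any set satisfying (2) may need distortion $\Omega(\log(1/\varepsilon))$, even for $c=1$ and without any limit on running time. Let $X$ be a bounded-degree expander on $N=\Theta(1/\varepsilon)$ vertices, with $N\le1/\varepsilon$ and unit weights. Applying (2) to a singleton gives $|\{x\}\setminus Y|\le\varepsilon(N-1)<1$. Thus $Y=X$, which requires distortion $\Omega(\log N)$ [14]. This lower bound concerns the simultaneous guarantee (2), not the weaker bound on the total number of discarded points.

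## 6 Conclusion and Future Work

For every fixed inlier distortion, an outlier factor arbitrarily close to $1$ is achievable in polynomial time with constant distortion. The same output nearly contains every valid set of inliers.

We do not know whether constant distortion is achievable in polynomial time with exactly $k$ discarded points, and we do not claim that the exponent $O(c^2\log2c)$ is optimal. It would also be useful to obtain the same guarantee for embeddings into random trees, and to replace the ellipsoid method by a practical procedure.
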